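# Geometry and Limits of the Ultimate Tensile Weight in the Planar Weber Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the solution of a planar unifacility Weber problem differ from the terminals. Denote by $T_\ell$ the least total inter-facility weight that keeps this facility in one piece however it is split into $\ell$ facilities, the links being chosen after the splitting. The ultimate tensile weight $T=\sup T_\ell$, asked for by Uteshev and Semenova, is found to be half the least perimeter of a centrally symmetric convex figure containing the weight polygon. The largest possible ratio $T/T_2$ is $\sqrt3$, and the infimum of $T_\ell/T$ over all configurations is $1-\pi^2/(24\ell^2)+O(\ell^{-3})$. Given the unifacility solution, $T_\ell$ is expressible by square roots for $\ell\le4$, but in general not by radicals for $\ell\ge5$. Its evaluation is NP-hard when $\ell$ is part of the input.

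## 1. Introduction

Given terminals $\{P_j\}_{j=1}^n\subset\mathbb R^2$ with positive weights $\{m_j\}_{j=1}^n$, the *Weber problem* asks for a facility $W$ that yields
$$\min_{W\in\mathbb R^2}\sum_{j=1}^n m_j|WP_j|. \tag{1.1}$$
Launhardt treated three terminals in 1872. In 1909 Weber asked what happens when the production is split between two facilities (see [14] for the history). With $\ell$ facilities, the cost of the network is
$$\sum_{i=1}^{\ell}\sum_{j=1}^n m_{ij}|W_iP_j|+\sum_{1\le i<k\le\ell}\widetilde m_{ik}|W_iW_k|, \tag{1.2}$$
where all the weights are nonnegative.

Uteshev and Semenova [14] solved by radicals the case of four terminals and two facilities of valency three, under explicit existence conditions. They observed that growing weights $\widetilde m_{ik}$ drive the facilities into the solution of (1.1). This led them to the *problem of ultimate tensile weight*: how large must $\sum\widetilde m_{ik}$ be for the unifacility solution to beat every $\ell$-facility network, for arbitrary $\ell>1$? For four unit weights at the vertices of a convex quadrilateral whose diagonals meet at the angle $\psi$, they gave the value
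$$2\max\{\sin(\psi/2),\cos(\psi/2)\}. \tag{1.3}$$
Their sequel [15] does not return to this problem, and we know of no other treatment.

The wording in [14] leaves the quantifiers open, so we fix them.

**Assumption 1.** Throughout the paper, $W$ is a solution of (1.1) distinct from all the terminals.

An **$\ell$-splitting** is a choice of weights $m_{ij}\ge0$ with $\sum_{i=1}^\ell m_{ij}=m_j$. The link weights $\widetilde m_{ik}$ **hold** the splitting if $W_1=\dots=W_\ell=W$ minimizes (1.2). Set
$$T_\ell=\max_{\ell\text{-splittings}}\ \min\Big\{\sum_{i<k}\widetilde m_{ik}\ :\ \widetilde m_{ik}\text{ hold the splitting}\Big\},\qquad T=\sup_{\ell\ge2}T_\ell .$$
We call $T$ the **ultimate tensile weight**. Other readings are discussed in Section 2.

We evaluate $T$ for every configuration in Sections 2 and 3. The rest of the paper establishes how far one can get by the means of [14], that is, with few facilities and with radicals.

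In Section 4 we show that (1.3) is the value of $T_2$, whereas $T=2$ for that configuration. In general, the bifacility value falls short by a factor of up to $\sqrt3$.

The main result, in Section 5, measures the shortfall for a larger number of facilities. Put
$$c_\ell=\inf\frac{T_\ell}{T},\qquad \lambda_\ell=\frac{2\ell}{\pi}\sin\frac{\pi}{2\ell},$$
where the infimum is over all configurations, with any number of terminals. We prove that
$$\lambda_{\ell-15}\le c_\ell<\lambda_\ell\qquad(\ell\ge16).$$
This determines, up to an additive constant, how many facilities are needed in the worst case to obtain $T$ with a prescribed relative error.

In Section 6 we show that radicals suffice for $T_\ell$ in all configurations exactly when $\ell\le4$, the point $W$ being given. In Section 7 we prove NP-hardness for variable $\ell$.

The optimality conditions and the duality in Section 2 are standard [4, 9]. The closest predecessors of the main result belong to convex geometry. Reinhardt [10] proved that a convex $\ell$-gon of unit diameter has perimeter at most $\pi\lambda_\ell$. Schneider [11] proved that every convex figure has an inscribed $N$-gon retaining at least the fraction $(N/\pi)\sin(\pi/N)$ of its perimeter. We use the averaging over equally spaced directions that gives Schneider's bound. Our problem, however, requires one polygon that works for all centers of symmetry at once. We obtain it by splicing three polygons, with a fair division argument of Stromquist and Woodall [13].

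## 2. Tensile Weight: Analytics

**Example 2.1.** Show that $T_4\ge2$ for the configuration
$$\left\{\begin{array}{c|c|c|c}P_1=(1,0)&P_2=(0,1)&P_3=(-1,0)&P_4=(0,-1)\\ m_1=1&m_2=1&m_3=1&m_4=1\end{array}\right\}.$$

**Solution.** The unifacility cost is $4$. Give each terminal its own facility and place $W_j$ at $P_j$. The cost (1.2) is then at most $2\sum\widetilde m_{ik}$. Hence no distribution of a total link weight below $2$ holds this splitting, although (1.3) equals $\sqrt2$. $\square$

For a general configuration, introduce the directions and the **forces**
$$u_j=\frac{P_j-W}{|WP_j|},\qquad v_j=m_ju_j .$$
By Assumption 1, $\sum v_j=0$. A splitting applies the force $b_i=\sum_j m_{ij}u_j$ to the $i$th facility, and $\sum b_i=0$. A **flow** for $b_1,\dots,b_\ell$ is a family of vectors $f_{ik}=-f_{ki}\in\mathbb R^2$ with $\sum_k f_{ik}=b_i$ for all $i$.

**Theorem 2.1.** *The least total link weight that holds a given splitting equals*
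$$\tau(b_1,\dots,b_\ell):=\min_{\text{flows}}\sum_{i<k}|f_{ik}|=\max\Big\{\sum_i\langle b_i,X_i\rangle\ :\ |X_iX_k|\le1\ \text{ for all } i,k\Big\}. \tag{2.1}$$
*Consequently,*
$$T_\ell=\max\Big\{\sum_{j=1}^n\max_{1\le i\le\ell}\langle v_j,X_i\rangle\ :\ |X_iX_k|\le1\ \text{ for all } i,k\Big\}, \tag{2.2}$$
*and $T=T_\ell=\tau(v_1,\dots,v_n)$ for $\ell\ge n$.*

**Proof.** The function (1.2) is convex. At $(W,\dots,W)$ its first sum has the gradient $(-b_1,\dots,-b_\ell)$. The subgradients of $\widetilde m_{ik}|W_iW_k|$ there have the components $f_{ik}$ in $W_i$ and $-f_{ik}$ in $W_k$, with $|f_{ik}|\le\widetilde m_{ik}$. So the links hold the splitting iff some flow satisfies all the bounds $|f_{ik}|\le\widetilde m_{ik}$. This gives the minimum in (2.1).

That minimum is a quotient norm on the space $\{\sum b_i=0\}$. The identity
$$\sum_i\langle b_i,X_i\rangle=\sum_{i<k}\langle f_{ik},X_i-X_k\rangle \tag{2.3}$$
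shows that its dual norm is $\max|X_iX_k|$, which gives the maximum in (2.1).

For fixed points $X_i$, the sum $\sum\langle b_i,X_i\rangle$ is largest when each $m_j$ goes entirely to an index $i$ maximizing $\langle v_j,X_i\rangle$. This proves (2.2). One point for each terminal suffices in (2.2), whence the last claim. $\square$

In particular, $\tau(b_1,b_2)=|b_1|$. For three forces the flows are
$$f_{31}=-z,\qquad f_{12}=b_1-z,\qquad f_{23}=b_1+b_2-z,\qquad z\in\mathbb R^2 .$$
Therefore
$$\tau(b_1,b_2,b_3)=\min_z\big(|z|+|b_1-z|+|b_1+b_2-z|\big) \tag{2.4}$$
is the Fermat–Torricelli sum of the triangle with the sides $b_1,b_2,b_3$.

**Remark.** Asking for a strict inequality between the costs, as in [14], gives the same threshold. Indeed, adding any $\varepsilon>0$ to all the link weights makes every placement with non-coincident facilities strictly worse.

If a single system of links had to hold all $\ell$-splittings at once, the links at each facility would have to weigh at least $T_2$. Their total would be at least $\ell T_2/2$, and no finite value would serve for arbitrary $\ell$. If the splitting could be chosen favorably, the answer would be $0$.

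## 3. Tensile Weight: Geometry

Since $\sum v_j=0$, there is a convex polygon $\Pi$ with the outer edge normals $u_j$ and the edge lengths $m_j$, where edges with equal normals are merged. We call it the **weight polygon**. It extends the weight triangle used in [14]. Every convex polygon arises in this way: take $P_j=u_j$ and $W=0$.

By a *figure* we mean a nonempty compact convex set in the plane. The perimeter of a segment is twice its length. Put $e(t)=(\cos t,\sin t)$. For a figure $K$, let $h_K(t)=\max_{A\in K}\langle A,e(t)\rangle$, and let $S_K$ be its boundary length, viewed as a measure on the outer normal angles. The doubled mixed area is
$$[K,L]=\int h_K\,dS_L=\int h_L\,dS_K .$$

We use the following classical facts [12]. The bracket is continuous, translation invariant, monotone and Minkowski additive in each argument. For the unit disk $D$ one has $[K,D]=\operatorname{per}K$. The measure $S_K$ is Minkowski additive and determines $K$ up to translation. A finite nonnegative measure $S$ is of the form $S_K$ iff $\int e\,dS=0$.

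Formula (2.2) now reads $T_\ell=T_\ell(\Pi)$ and $T=T(\Pi)$, where
$$\begin{aligned}T_\ell(\Pi)&=\max\{[X,\Pi]: X\text{ is the convex hull of at most }\ell\text{ points},\ \operatorname{diam}X\le1\},\\ T(\Pi)&=\max\{[K,\Pi]: K\text{ is a figure},\ \operatorname{diam}K\le1\}.\end{aligned}$$
These expressions make sense for any figure $\Pi$. They are monotone, continuous and invariant under rigid motions.

**Theorem 3.1.** *For any figure $\Pi$, the value $T(\Pi)$ is half the least perimeter of a centrally symmetric figure containing $\Pi$. That is,*
$$T(\Pi)=\min_{z\in\mathbb R^2}F_\Pi(z),\qquad F_\Pi(z)=\int_0^\pi\max_{A\in\Pi}|\langle A-z,e(t)\rangle|\,dt. \tag{3.1}$$
*Moreover, there is a measurable $2\pi$-periodic function $\rho$ with values in $[0,1]$ such that*
$$\rho(t)+\rho(t+\pi)=1,\qquad\int_0^{2\pi}\rho\,e\,dt=0,\qquad\int_0^{2\pi}\rho\,h_\Pi\,dt=T(\Pi). \tag{3.2}$$

**Proof. (I)** The smallest figure that contains $\Pi$ and is symmetric about $z$ is $L=\operatorname{conv}(\Pi\cup(2z-\Pi))$. By Cauchy's formula, $F_\Pi(z)=\frac12\operatorname{per}L$. If $\operatorname{diam}K\le1$, then $K-K\subset D$, and so
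$$[K,\Pi]\le[K,L]=\tfrac12[K-K,L]\le\tfrac12[D,L]=F_\Pi(z).$$

**(II)** The function $F_\Pi$ is convex and tends to infinity with $|z|$. Move the origin to a point of its minimum and write $h=h_\Pi$. Then
$$F_\Pi(z)=\int_0^\pi\max\{h(t)-\langle z,e(t)\rangle,\ h(t+\pi)+\langle z,e(t)\rangle\}\,dt .$$
Consider all measurable $\rho:[0,\pi)\to[0,1]$ that equal $1$ where $h(t)>h(t+\pi)$ and equal $0$ where $h(t)<h(t+\pi)$. The vectors $\int_0^\pi(1-2\rho)e\,dt$ form a compact convex set. Its support function is the directional derivative of $F_\Pi$ at $0$, which is nonnegative. Hence the set contains the zero vector.

Take a corresponding $\rho$ and extend it by $\rho(t+\pi)=1-\rho(t)$. Then
$$\int_0^{2\pi}\rho\,e\,dt=0,\qquad \int_0^{2\pi}\rho\,h\,dt=F_\Pi(0).$$
So there is a figure $K$ with $dS_K=\rho\,dt$. Since $dS_{K-K}=dt$, we have $K-K=D$ and $\operatorname{diam}K=1$. Thus $T(\Pi)\ge[K,\Pi]=F_\Pi(0)$. $\square$

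**Corollary.** *If $Q\subset\Pi$ is the convex hull of at most $\ell$ points, then $T_\ell(\Pi)\ge T(Q)$. For a polygon $\Pi$,*
$$T_\ell(\Pi)=\max\{T(Q):Q\text{ is spanned by at most }\ell\text{ vertices of }\Pi\}. \tag{3.3}$$

**Proof.** The polygon $Q$ has at most $\ell$ edges, so $T(Q)=T_\ell(Q)\le T_\ell(\Pi)$ by Theorem 2.1. Conversely, let $X$ attain $T_\ell(\Pi)$. For each edge normal of $X$, choose a vertex of $\Pi$ that is extreme in this direction. The chosen vertices span a polygon $Q$ with $[X,\Pi]=[X,Q]\le T(Q)$. $\square$

## 4. Bifacility Case

For a segment $Q$, the value $T(Q)$ is its length. Hence (3.3) gives
$$T_2=\operatorname{diam}\Pi .$$

**Example 4.1.** Find $T_2$ and $T$ for four unit weights at the vertices of a convex quadrilateral.

**Solution.** The point $W$ is the intersection of the diagonals, so $\Pi$ is a rhombus with unit sides and an angle $\psi$. Its diameter is (1.3). Being centrally symmetric, it is its own best container in Theorem 3.1, so $T=2$ for every $\psi$. The value in [14, Example 7.2] is thus correct for two facilities, but not for an arbitrary number of them. $\square$

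**Theorem 4.1.** *Unless the terminals are collinear, $T_2<T_3$. For every configuration, $T\le\sqrt3\,T_2$, and equality is attained. Thus $c_2=1/\sqrt3$.*

**Proof.** Let $A_1A_2$ be a diameter of $\Pi$. For non-collinear terminals, $\Pi$ has a vertex $A_3$ off the line $A_1A_2$. By (3.3) and (2.4),
$$T_3\ge\min_z\big(|zA_1|+|zA_2|+|zA_3|\big)>|A_1A_2| .$$

By Pál's theorem [8], a plane set of diameter $d$ lies in a regular hexagon of width $d$. Half the perimeter of this hexagon is $\sqrt3\,d$, so Theorem 3.1 gives $T\le\sqrt3\,T_2$. (Chakerian [2] combines this hexagon with mixed areas in a similar way.)

For three unit weights at the vertices of an equilateral triangle, $\Pi$ is an equilateral triangle with unit sides. Here $T_2=1$, and $T=\sqrt3$ by (2.4). $\square$

## 5. Multifacility Case

**Example 5.1.** Place the weights $2\pi/n$ at the vertices of a regular $n$-gon. Find the limit of $T_\ell/T$ as $n\to\infty$.

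**Solution.** The weight polygon tends to the unit disk. Therefore $T\to\pi$, while $T_\ell$ tends to the largest perimeter $p_\ell$ of a convex polygon of unit diameter with at most $\ell$ vertices. The limit is $p_\ell/\pi$. $\square$

Finding $p_\ell$ is Reinhardt's problem; see [5] for recent work. We need his bound [10] together with its equality case:
$$\operatorname{per}X\le\pi\lambda_\ell,\quad\text{with equality only if }X-X\text{ is a regular }2\ell\text{-gon}. \tag{5.1}$$
Here $X$ has at most $\ell$ vertices and diameter at most $1$. The bound holds because $X-X$ lies in $D$, has at most $2\ell$ vertices, and has perimeter $2\operatorname{per}X$.

Thus no fixed number of facilities yields $T$ for all configurations. We now show that Reinhardt's fraction $\lambda_\ell$ can never be guaranteed with $\ell$ facilities, but can always be guaranteed with fifteen more.

**Theorem 5.1.** *For every configuration and every $k\ge1$,*
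$$T_{k+15}\ge\lambda_k\,T. \tag{5.2}$$
*For every $\ell\ge2$ there is a configuration with $T_\ell<\lambda_\ell T$.*

We first prove an auxiliary result. Stromquist and Woodall [13] established it for probability measures, and the halving argument below covers signed ones as well.

**Theorem 5.2.** *Let $f$ be a bounded measurable function from a circle to $\mathbb R^3$, and let $\alpha\in[0,1]$. There is a union $E$ of at most two arcs such that $\int_Ef=\alpha\int f$.*

**Proof.** Let $\mathcal A$ be the set of those $\alpha$ for which $E$ exists. It contains $1$, and it is closed by compactness. Passing to the complement of $E$ shows that $\mathcal A$ is invariant under $\alpha\mapsto1-\alpha$.

The Hobby–Rice theorem [6] states that for $r$ integrable functions on an interval there is a $\pm1$-valued function, with at most $r$ sign changes, that is orthogonal to all of them. Lay the arcs of $E$ end to end and apply this theorem to the three components of $f$. The junction and the sign changes cut $E$ into at most five arcs. One of the two signs occupies at most two of them, and these carry half of $\int_Ef$.

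So $\mathcal A$ is also invariant under $\alpha\mapsto\alpha/2$. It therefore contains all dyadic fractions in $[0,1]$, and hence all of $[0,1]$. $\square$

**Proof of Theorem 5.1. (I)** We first describe a certificate for lower bounds. Consider the circle $\mathbb T=\mathbb R/\pi\mathbb Z$. A *test* is a pair of measurable functions $(\nu,A)$ on $\mathbb T$ such that $\nu(t)\in\{e(t),-e(t)\}$ and $A$ takes finitely many values, all in $\Pi$. Its *profile* is
$$g(t)=\big(\nu(t),\ \langle A(t),\nu(t)\rangle\big)\in\mathbb R^2\times\mathbb R .$$

Suppose that $\int_{\mathbb T}g=(0,c)$ and that $A$ takes at most $\ell$ values. Let $Q$ be their convex hull. For every $z$,
$$F_Q(z)\ge\int_{\mathbb T}\langle A(t)-z,\nu(t)\rangle\,dt=c .$$
By Theorem 3.1 and its corollary,
$$T_\ell(\Pi)\ge T(Q)\ge c. \tag{5.3}$$

**(II)** Next we construct a random test that has the required integral on average. Let $\rho$ be as in (3.2) and put $\delta=\pi/k$. Choose $\varphi$ uniformly in $[0,\delta)$ and set $t_i=\varphi+i\delta$ for $0\le i<k$. Let $s_i=t_i$ with probability $\rho(t_i)$, and $s_i=t_i+\pi$ otherwise. Take $A_i\in\Pi$ with $\langle A_i,e(s_i)\rangle=h_\Pi(s_i)$.

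The *cells* $[t_i-\delta/2,\,t_i+\delta/2)$ partition $\mathbb T$. On the $i$th cell put
$$\nu(t)=e(s_i+t-t_i),\qquad A(t)=A_i .$$
We call any outcome a *uniform test*. Its profile satisfies
$$\int_{\mathbb T}g=2\sin\frac\delta2\ \sum_{i=0}^{k-1}\big(e(s_i),\,h_\Pi(s_i)\big).$$
By (3.2), the expectation of this vector is
$$\frac{2\sin(\delta/2)}{\delta}\int_0^{2\pi}\rho(t)\big(e(t),\,h_\Pi(t)\big)\,dt=(0,\lambda_kT).$$

**(III)** The expectation of a bounded random vector in $\mathbb R^3$ lies in the convex hull of its values. By Carathéodory's theorem, $(0,\lambda_kT)$ lies in a simplex spanned by at most four of them. If this simplex is three-dimensional, increase the last coordinate of the point until it reaches a face.

In either case we obtain three uniform tests, with profiles $g_1,g_2,g_3$, and numbers $\alpha_1>0$, $\alpha_2,\alpha_3\ge0$ with sum $1$, such that
$$\alpha_1\int g_1+\alpha_2\int g_2+\alpha_3\int g_3=(0,c),\qquad c\ge\lambda_kT .$$

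**(IV)** Now splice these tests. Apply Theorem 5.2 to $f=g_1-g_2$ and $\alpha=\alpha_1/(\alpha_1+\alpha_2)$. Use the first test on $E$ and the second one off $E$. The profile $g_{12}$ of the resulting test satisfies
$$(\alpha_1+\alpha_2)\int g_{12}=\alpha_1\int g_1+\alpha_2\int g_2 .$$
Repeat this with $f=g_{12}-g_3$ and $\alpha=\alpha_1+\alpha_2$. We get a test whose profile has the integral $(0,c)$.

The two splicings cut $\mathbb T$ into at most eight arcs, which we take half-open. On each arc the final test coincides with one uniform test. An arc of length $L$ meets fewer than $L/\delta+2$ cells of that test. Hence $A$ takes fewer than $\pi/\delta+16=k+16$ values, and (5.3) yields (5.2).

**(V)** It remains to find the configuration with $T_\ell<\lambda_\ell T$. By continuity it suffices to find a figure with this property, since a sufficiently close polygon is then the required weight polygon.

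Put $N=2\ell+1$. For $0<\varepsilon<N^{-2}$ the function $h(t)=1+\varepsilon\cos Nt$ satisfies $h+h''>0$, so it is the support function of a figure $\Pi_\varepsilon$. This figure is invariant under rotation by $2\pi/N$. The convex function (3.1) is therefore minimal at $z=0$, and
$$T(\Pi_\varepsilon)=\int_0^\pi\big(1+\varepsilon|\cos Nt|\big)\,dt=\pi+2\varepsilon .$$
On the other hand,
$$[X,\Pi_\varepsilon]=\operatorname{per}X+\varepsilon J(X),\qquad J(X)=\int\cos Nt\,dS_X ,$$
where $J$ is continuous and $|J(X)|\le\operatorname{per}X$.

Suppose that $T_\ell(\Pi_\varepsilon)\ge\lambda_\ell(\pi+2\varepsilon)$ for all these $\varepsilon$, and let $X_\varepsilon\ni0$ attain $T_\ell(\Pi_\varepsilon)$. By (5.1), $J(X_\varepsilon)\ge2\lambda_\ell$, and $\operatorname{per}X_\varepsilon\to\pi\lambda_\ell$ as $\varepsilon\to0$. A subsequence converges to a polygon $X$, with at most $\ell$ vertices and diameter at most $1$, such that
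$$\operatorname{per}X=\pi\lambda_\ell,\qquad J(X)\ge2\lambda_\ell .$$
By the equality case of (5.1), all normal angles of the edges of $X$ lie in a set $\varphi+(\pi/\ell)\mathbb Z$. On this set $\cos Nt=\cos(2\ell\varphi+t)$. Since $\int e\,dS_X=0$, we get $J(X)=0$, a contradiction. $\square$

The expansion $\lambda_\ell=1-\pi^2/(24\ell^2)+O(\ell^{-4})$ now gives the following.

**Corollary.** *One has*
$$c_\ell=1-\frac{\pi^2}{24\,\ell^2}+O(\ell^{-3}).$$
*As $\varepsilon\to0$, the least $\ell$ such that $T_\ell\ge(1-\varepsilon)T$ for all configurations is $\pi/\sqrt{24\,\varepsilon}+O(1)$.*

**Remark.** The proof of (5.2) applies to any figure $\Pi$, and $[X,\Pi]$ is the anisotropic perimeter of $X$ defined by $\Pi$. So, for every such perimeter, some polygon with at most $k+15$ vertices attains the fraction $\lambda_k$ of the maximum over figures of Euclidean diameter at most $1$.

## 6. Solvability by Radicals

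The point $W$ itself is in general not expressible by radicals [1, 3]. To separate this obstacle from ours, we regard $W$, and hence the forces, as given.

**Theorem 6.1.** *For $\ell\le4$ and any $n$, the value $T_\ell$ is obtained from the coordinates of the forces by arithmetic operations and square roots. For every $\ell\ge5$ there is a five-terminal configuration, with integer terminals, weights and forces and with $W=(0,0)$, for which $T_\ell=T$ is not expressible by radicals over $\mathbb Q$.*

**Proof. (I)** Let $\ell\le4$. Take a maximizer of (2.2) consisting of distinct points $X_1,\dots,X_r$, where $r\le4$. Assign each force to a point at which its scalar product is largest. Then
$$T_\ell=\sum_i\langle b_i,X_i\rangle=\tau(b_1,\dots,b_r),$$
where each $b_i$ is a sum of forces. For $r\le3$ the claim follows from (2.4), since the Fermat–Torricelli sum of a triangle is expressible by square roots.

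Let $r=4$ and take an optimal flow. By (2.3), $f_{ik}\ne0$ implies $|X_iX_k|=1$. The graph of such pairs has no $4$-cycle. Indeed, a $4$-cycle would form a rhombus with unit sides, which has a diagonal of length at least $\sqrt2$.

A graph on four vertices without a $4$-cycle has a vertex of valency at most one. After renumbering, $f_{41}=f_{42}=0$, and so
$$T_\ell=|b_4|+\tau(b_1,b_2,b_3+b_4).$$
This reduces the claim to the previous case.

**(II)** Consider the configuration
$$\left\{\begin{array}{c|c|c|c|c}P_1=(4,3)&P_2=(-3,-4)&P_3=(0,5)&P_4=(3,-4)&P_5=(-4,3)\\ m_1=5&m_2=5&m_3=2&m_4=5&m_5=5\end{array}\right\}.$$
At the origin, $v_3=(0,2)$ and $v_j=P_j$ for $j\neq3$. These forces sum to zero, so $W=(0,0)$. With indices modulo $5$, one has $v_i=B_i-B_{i-1}$, where
$$B_1=(3,3),\quad B_2=(0,-1),\quad B_3=(0,1),\quad B_4=(3,-3),\quad B_5=(-1,0).$$
For any $z$, the vectors $f_{i,i+1}=B_i-z$, with the other links unused, form a flow for $v_1,\dots,v_5$.

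Take $z=(x,0)$ and put
$$y=3-x,\quad r_1=\sqrt{x^2+1},\quad r_2=\sqrt{y^2+9},\quad p=\frac{2x}{r_1},\quad q=\frac{2y}{r_2}.$$
The function $p-q$ increases from $-4$ to $4$ on the real line. Let $x$ be the solution of $q=1+p$; it lies in $(0.18,\,0.19)$.

The unit vectors $e_i=(B_i-z)/|B_i-z|$ then sum to zero, so there are points $X_i$ with $X_i-X_{i+1}=e_i$. To within one degree, the polar angles of $e_1,\dots,e_5$ are
$$47^\circ,\quad-101^\circ,\quad101^\circ,\quad-47^\circ,\quad180^\circ .$$
Consecutive vectors make angles greater than $120^\circ$, so $|X_iX_{i+2}|=|e_i+e_{i+1}|<1$. The points $X_i$ thus have diameter $1$. By (2.1) and (2.3) the flow is optimal, and
$$T=T_5=x+1+2r_1+2r_2\approx11.4467 .$$

**(III)** The squares $p^2$ and $q^2$ are rational functions of $x$, and $2p=q^2-p^2-1$. Hence $p,q,r_1,r_2$ and $T$ belong to $\mathbb Q(x)$. Clearing the denominators in
$$(q^2-p^2-1)^2=4p^2 \tag{6.1}$$
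gives
$$15y^8-180y^7+1030y^6-4128y^5+11907y^4-15876y^3-17928y^2+75816y-54756=0 .$$
Bajaj [1] proved that this polynomial is irreducible over $\mathbb Q$ and has the Galois group $S_8$. (The points $B_i$ were chosen to reproduce his equation.) Since $S_7$ is a maximal subgroup of $S_8$, either $T\in\mathbb Q$ or $\mathbb Q(T)=\mathbb Q(x)$.

Let $x'$ be the real solution of $p=1+q$. It also satisfies (6.1), so $x\mapsto x'$ defines an embedding of $\mathbb Q(x)$ into $\mathbb R$. This embedding sends $p=(q^2-p^2-1)/2$ to $-p(x')$, and it sends $q=1+p$ to $-q(x')$. It therefore sends $T$ to
$$x'+1-2r_1(x')-2r_2(x')<0 .$$
So $T$ is irrational, and $\mathbb Q(T)=\mathbb Q(x)$. Since $S_8$ is not solvable, $T$ is not expressible by radicals. $\square$

## 7. Complexity Analysis

For a configuration symmetric about $W$, both ends of the sequence $T_2\le T_3\le\dots\le T$ are explicit: $T_2=\operatorname{diam}\Pi$ and $T=\frac12\sum m_j$. The intermediate values are hard to compute even in this case.

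**Theorem 7.1.** *Given $2k$ terminals of unit weight at rational points of the unit circle, symmetric about the origin, and a rational number $\sigma$, all in binary notation, it is NP-hard to decide whether $T_k\ge\sigma$.*

**Proof. (I)** We reduce from the NP-complete partition problem [7]: given positive integers $a_1,\dots,a_r$, decide whether $\sum s_ja_j=0$ for some signs $s_j=\pm1$. Put
$$a=\sum a_j,\qquad k=r+3,\qquad\eta=\frac{\gamma}{ka^2},\qquad\sigma=k-\frac{\eta^2}{64k}.$$
Here $\gamma>0$ is a sufficiently small absolute rational constant. All the $O$-constants below are absolute.

Define the angles
$$\theta_j=\eta\,(a_1+\dots+a_j-a/2)\quad(0\le j\le r),\qquad\theta_{r+1}=\frac\pi3,\qquad\theta_{r+2}=\frac{2\pi}3 .$$
The rational parametrization of the circle provides, in polynomial time, rational unit vectors $w_j$ with $|w_j-e(\theta_j)|\le\eta^2/k$. The terminals are $\pm w_0,\dots,\pm w_{k-1}$. Put $w_k=-w_0$. Consecutive vectors $w_j$ make angles of at least $0.9\eta$.

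After a rigid motion, $\Pi$ has the vertices $\pm A_1,\dots,\pm A_k$, where $A_0=-A_k$ and $A_{j+1}-A_j=w_j$. We evaluate $T_k$ by (3.3).

**(II)** If $Q$ omits both vertices $\pm A_j$ for some $j$, then
$$T(Q)\le F_Q(0)\le k-2+|w_{j-1}+w_j|\le k-\eta^2/6<\sigma .$$

Otherwise $Q$ has the vertices $s_1A_1,\dots,s_kA_k$ for some signs $s_j$. Put $s_0=-s_k$. Now $F_Q(z)$ is half the perimeter of the convex hull of the points $\pm(A_j-s_jz)$. The closed polygonal line through these points, in the order inherited from $\Pi$, has the half-length
$$G(z)=\sum_{j=0}^{k-1}|w_j-(s_{j+1}-s_j)z| .$$
Hence $F_Q\le G$. For $|z|\le\eta/10$ the edge directions keep their cyclic order, so the line is convex and $F_Q(z)=G(z)$.

One has $G(0)=k$ and
$$g:=\nabla G(0)=\sum_{j=1}^ks_j(w_j-w_{j-1}).$$
The first $r$ terms sum to
$$\Big(0,\ \eta\sum_{j=1}^rs_ja_j\Big)+O(\eta^2a^2).$$
The last three differences $w_j-w_{j-1}$ are within $O(\eta a)$ of $e(2\pi/3)$, $e(\pi)$ and $e(4\pi/3)$. Their signed sum has length $2+O(\eta a)$ unless the three signs alternate. If they alternate, it equals
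$$\pm\big(2w_{r+1}-2w_{r+2}-w_0-w_r\big)=O(\eta^2a^2).$$

**(III)** Suppose that no partition exists. Then $|g|\ge\eta/2$ for every choice of signs. For a unit vector $w$ and any vector $d$, one has $|w+d|\le1+\langle w,d\rangle+|d|^2/2$. Therefore
$$G(z)\le k+\langle g,z\rangle+2k|z|^2 .$$
At $z=-g/(4k)$ this gives $T(Q)\le k-\eta^2/(32k)<\sigma$. Thus $T_k<\sigma$.

**(IV)** Suppose that a partition exists. Complete its signs by three alternating ones, so that $|g|=O(\eta^2a^2)$. Every term of $G$ is at least its linearization at $0$. To the terms $j=r+1$ and $j=r+2$ we apply the sharper bound
$$|w+d|\ge1+\langle w,d\rangle+\frac{\det(w,d)^2}{2|w+d|}.$$
In these two terms $d=\pm2z$, and the two vectors $w$ make an angle close to $\pi/3$. So, for an absolute constant $\kappa>0$,
$$F_Q(z)=G(z)\ge k+\langle g,z\rangle+\kappa|z|^2\qquad\text{for }|z|\le\eta/10 .$$
For small $\gamma$, the right-hand side exceeds $k=F_Q(0)$ on the boundary of this disk. The convex function $F_Q$ therefore attains its minimum inside the disk, and
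$$T_k\ge T(Q)\ge k-\frac{|g|^2}{4\kappa}=k-O\Big(\frac{\gamma^2\eta^2}{k^2}\Big)>\sigma .\qquad\square$$

## 8. Conclusions

Under Assumption 1, and with the links chosen after the splitting, the ultimate tensile weight is given by the two-variable convex problem (3.1). The bifacility analysis may miss it by the factor $\sqrt3$. With $\ell$ facilities the worst relative error is asymptotically $\pi^2/(24\ell^2)$. Solution by radicals extends to four facilities and no further.

Two questions remain open. The first is the exact value of $c_3$. The second is the least integer that can replace $15$ in (5.2). It is at least $2$, since $c_2=1/\sqrt3<2/\pi=\lambda_1$.

## References

1. C. Bajaj, The algebraic degree of geometric optimization problems, *Discrete Comput. Geom.* 3 (1988) 177–191.
2. G. D. Chakerian, Sets of constant width, *Pacific J. Math.* 19 (1966) 13–21.
3. E. J. Cockayne, Z. A. Melzak, Euclidean constructibility in graph-minimization problems, *Math. Mag.* 42 (1969) 206–208.
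4. R. L. Francis, A. V. Cabot, Properties of a multifacility location problem involving Euclidean distances, *Naval Res. Logist. Quart.* 19 (1972) 335–353.
5. J. Guo, Y. Luo, Reinhardt's maximum-perimeter polygon problem for $n=16$, $32$, and $64$, arXiv:2608.08001.
6. C. R. Hobby, J. R. Rice, A moment problem in $L_1$ approximation, *Proc. Amer. Math. Soc.* 16 (1965) 665–670.
7. R. M. Karp, Reducibility among combinatorial problems, in: *Complexity of Computer Computations*, Plenum, 1972, 85–103.
8. J. Pál, Über ein elementares Variationsproblem, *Danske Vid. Selsk. Math.-Fys. Medd.* 3, no. 2 (1920).
9. F. Plastria, When facilities coincide: exact optimality conditions in multifacility location, *J. Math. Anal. Appl.* 169 (1992) 476–498.
10. K. Reinhardt, Extremale Polygone gegebenen Durchmessers, *Jahresber. Deutsch. Math.-Verein.* 31 (1922) 251–270.
11. R. Schneider, Zwei Extremalaufgaben für konvexe Bereiche, *Acta Math. Acad. Sci. Hungar.* 22 (1971) 379–383.
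12. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
13. W. Stromquist, D. R. Woodall, Sets on which several measures agree, *J. Math. Anal. Appl.* 108 (1985) 241–248.
14. A. Yu. Uteshev, E. A. Semenova, Geometry and analytics of the multifacility Weber problem, arXiv:1912.12973.
15. A. Yu. Uteshev, E. A. Semenova, Length of a full Steiner tree as a function of terminal coordinates, arXiv:2102.03303.
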